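# Painlevé–Kuratowski Stability of Approximate Solution Sets for Set Optimization Problems Under Nontransitive Ordering Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which ordering sets make the approximate solution sets of compact-valued set optimization problems stable. The ordering set $S$ is closed and proper, its recession cone $S^\infty$ has an interior point $u$, and $S+S\subseteq S$ is not assumed. First, upper Painlevé–Kuratowski convergence of the weak solution sets at a tolerance $\varepsilon_0$ holds for all problems if and only if $-\varepsilon_0u\notin\operatorname{int}\operatorname{conv}S$. The other results concern continuous problems on compact sets, under perturbations in which feasible points cannot escape. In a finite-dimensional image space, lower convergence of the minimal solution sets always holds if and only if $-\varepsilon_0u\notin\operatorname{conv}S$. Next, when $-\varepsilon_0u\notin\operatorname{cl}\operatorname{conv}S$, all convex-valued, strictly natural quasi convex problems ordered by $S$ or its Cartesian powers are stable if and only if $S$ is convex or $S+\varepsilon_0u\subseteq S^\infty$. Finally, without convexity, we determine the open intervals in which every problem is stable at all but countably many tolerances, and we prove generic stability results in Banach image spaces.

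*2020 Mathematics Subject Classification.* 49J53, 90C29, 90C31.

*Key words and phrases.* set optimization, nontransitive ordering set, recession cone, approximate solution sets, Painlevé–Kuratowski convergence.

## 1. Introduction

In set optimization, as introduced by Kuroiwa [11], decisions are compared through an order relation between their sets of outcomes. The relation is usually generated by a convex cone. Many preferences are not of this kind, which led Khushboo and Lalitha [9, 10] to replace the cone by a general set $S$. The relation may then fail to be transitive. This happens for majority rules, and for rules that limit the loss allowed in each criterion.

The behaviour of solution sets under perturbation has been studied mainly for cones and improvement sets. For cones, Painlevé–Kuratowski convergence was obtained by Han, Zhang and Huang [7] and by Han [5], and Han [6] recently treated approximate weak solutions by a gap function. Sufficient conditions for stability under improvement sets appear in [13, 15]. Generic stability results for set-valued problems can be found in [12, 18].

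The closest work is that of Peng, Shao, Zeng and Xiao [14]. They perturb a feasible set in $\mathbb R^d$, let the tolerances tend monotonically to $\varepsilon_0>0$, and prove three theorems under continuity and compactness hypotheses.

- The weak minimal approximate solution sets converge in the upper sense if $S+S\subseteq S$, $0\notin\operatorname{int}S$ and the values are $S$-convex [14, Theorem 4.4].
- The minimal approximate solution sets converge in the lower sense if $S+S\subseteq S$ and $0\in\partial S$ [14, Theorem 4.7].
- The weak minimal approximate solution sets converge in the lower sense if $S$ is a pointed convex cone and the objective is strictly natural quasi convex [14, Theorem 4.9].

All three require $S+S\subseteq S$, that is, transitivity. We remove this requirement and determine what must replace it. We keep the standing assumptions of [14]: the values are compact, $S$ is closed and proper, and $u\in\operatorname{int}S^\infty$. The decisive quantity is
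$$\varepsilon^*=\sup\{t\in\mathbb R:-tu\in\operatorname{conv}S\},$$
which is at most $0$ in the transitive case. The tolerance, the feasible set and the objective are all perturbed. Except for upper convergence, the results below concern continuous problems on compact sets and tight perturbations (Definition 2.2).

1. The first conclusion of [14] holds for all problems exactly when $\varepsilon_0\ge\varepsilon^*$. The second holds for $\varepsilon_0>\varepsilon^*$ and fails for $\varepsilon_0<\varepsilon^*$, and the case of equality is also characterized (Theorem 4.1).
2. For $\varepsilon_0>\varepsilon^*$, the third extends to every $S$ with $S+\varepsilon_0u\subseteq S^\infty$ and, for $S$-convex values, to every convex $S$ (Theorem 4.2). For any other $S$ it fails for some Cartesian power of $S$ (Theorem 4.4).
3. Without convexity, full convergence holds at all but countably many tolerances outside an explicit interval $(\varepsilon_*,\varepsilon^*)$. Inside, it can fail on whole subintervals (Theorem 4.7).
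4. In a Banach image space, for every $S$ and every $\varepsilon_0$ with $-\varepsilon_0u\notin\partial S$, a generic objective is stable. At the remaining tolerance, generic convergence holds for weak solutions under a narrower class of perturbations (Theorem 4.9).

Several tools are borrowed. The scalarization is that of Gerth and Weidner [4], extended to sets as in [8]. The passage from convergence of functions to convergence of level sets is classical; see [1]. Lemma 3.1 uses the averaging argument of Rådström's cancellation law [16] and a device from convexification by Minkowski addition [17]. Lemma 3.4 follows the finite intersection argument for acyclic relations [2]. Combining bump functions with Baire's theorem is familiar from [3].

Section 2 fixes the notation. Section 3 relates the geometry of $S$ to the solution sets. Section 4 contains the convergence theorems, their converses and examples, and Section 5 concludes.

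## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces. We write $\mathcal K(Y)$ for the family of nonempty compact subsets of $Y$, with the Hausdorff distance $d_H$. Let $S$ be a nonempty closed proper subset of $Y$. Its recession cone
$$C=S^\infty=\{v\in Y:S+tv\subseteq S\ \text{for all }t\ge0\}$$
is a closed convex cone. We assume that $\operatorname{int}C\neq\emptyset$, and we fix $u\in\operatorname{int}C$ and $L>0$ such that
$$v+L\|v\|u\in C,\qquad\forall\,v\in Y.\tag{2.1}$$
For $\varepsilon\in\mathbb R$ and $A,B\in\mathcal K(Y)$, put
$$A\le_S^\varepsilon B\iff B\subseteq A+S+\varepsilon u,\qquad A<_S^\varepsilon B\iff B\subseteq A+\operatorname{int}S+\varepsilon u.$$

A *problem* is a pair $P=(K,F)$ with $\emptyset\ne K\subseteq X$ and $F\colon K\to\mathcal K(Y)$. In statements about all problems, the space $X$ is arbitrary too.

**Definition 2.1.** [14] The set $E(\varepsilon,P)$ of minimal approximate solutions consists of the points $x\in K$ such that, for every $y\in K$,
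$$F(y)\le_S^\varepsilon F(x)\implies F(x)\le_S^\varepsilon F(y).$$
The set $W(\varepsilon,P)$ of weak minimal approximate solutions is defined in the same way with $<_S^\varepsilon$.

We use the pseudometric
$$\rho(A,B)=\inf\{r\ge0:A\subseteq B+C-ru,\ B\subseteq A+C-ru\}.$$
By (2.1), $\rho\le Ld_H$, and $\rho$-continuity is the H-$S^\infty$-continuity of [14]. We call $P$ *compact* if $K$ is compact and $F$ is $\rho$-continuous.

For sets $A_n\subseteq X$, let $\operatorname{Li}A_n$ be the set of limits of sequences with $x_n\in A_n$ for large $n$. Let $\operatorname{Ls}A_n$ be the set of such limits along subsequences. Both sets are closed. We write $A_n\xrightarrow{PK}A$ if both equal $A$.

**Definition 2.2.** A sequence $(\varepsilon_n,P_n)$, with $P_n=(K_n,F_n)$, is a *perturbation* of $(\varepsilon_0,P)$ if

(i) $\varepsilon_n\to\varepsilon_0$ and $K_n\xrightarrow{PK}K$;

(ii) $\rho(F_{n_j}(x_j),F(x))\to0$ whenever $n_j\uparrow\infty$, $x_j\in K_{n_j}$ and $x_j\to x$.

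It is *tight* if every sequence $x_j\in K_{n_j}$, $n_j\uparrow\infty$, has a convergent subsequence. A compact problem $P$ is *stable at* $\varepsilon_0$ if, for every tight perturbation,
$$E(\varepsilon_n,P_n)\xrightarrow{PK}\operatorname{cl}W(\varepsilon_0,P)\quad\text{and}\quad W(\varepsilon_n,P_n)\xrightarrow{PK}\operatorname{cl}W(\varepsilon_0,P).$$

The constant perturbation shows that the limit then also equals $\operatorname{cl}E(\varepsilon_0,P)$. Condition (ii) holds if $F_n$ and $F$ are restrictions of one mapping that is $\rho$-continuous at the points of $K$. Uniform boundedness of the sets $K_n$ in $\mathbb R^d$ implies tightness.

**Definition 2.3.** [5, 14] A mapping $F$ on a convex set $K$ is *strictly natural quasi $C$-convex* if, for all $x\ne y$ in $K$ and $t\in(0,1)$, there is $\mu\in[0,1]$ with
$$(1-\mu)F(x)+\mu F(y)\subseteq F((1-t)x+ty)+\operatorname{int}C.$$

Following [4, 8], with the opposite sign, define
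$$\varphi(v)=\sup\{t:v\in S+tu\},\qquad G(A,B)=\min_{b\in B}\max_{a\in A}\varphi(b-a).$$

**Lemma 2.4.**

(i) *The function $\varphi$ is finite and $L$-Lipschitz, and $\varphi(v+tu)=\varphi(v)+t$. Moreover, $S+tu=\{\varphi\ge t\}$ and $\operatorname{int}S+tu=\{\varphi>t\}$.*

(ii) *$A\le_S^\varepsilon B$ if and only if $G(A,B)\ge\varepsilon$, and $A<_S^\varepsilon B$ if and only if $G(A,B)>\varepsilon$.*

(iii) *$G(A+\alpha u,B+\beta u)=G(A,B)+\beta-\alpha$, and*
$$|G(A,B)-G(A',B')|\le\rho(A,A')+\rho(B,B').$$

*Proof.* By (2.1), $v\in S+tu$ implies $v'\in S+(t-L\|v'-v\|)u$. Also, $\varphi\ge0$ on $S$ and $\varphi\le0$ on $Y\setminus S$. Hence $\varphi$ is finite and $L$-Lipschitz. The rest of (i) follows because $S$ is closed and $S+\mathbb R_+u\subseteq S$. Assertion (ii) and the identity in (iii) follow from (i) and compactness.

Finally, suppose that $A\subseteq A'+C-ru$, $B'\subseteq B+C-r'u$ and $B\subseteq A+S+tu$. Then $B'\subseteq A'+S+(t-r-r')u$, which gives the estimate. □

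## 3. Some characterizations of the ordering set and the solution sets

Put $\tau(A,B)=\frac12\big(G(A,B)+G(B,A)\big)$ and
$$\varepsilon_*=\inf_{v\in Y}\tfrac12\big(\varphi(v)+\varphi(-v)\big),\qquad \varepsilon^*=\sup\{t:-tu\in\operatorname{conv}S\}.$$
These numbers may be infinite. For $\eta>0$ we have
$$\operatorname{cl}\operatorname{conv}S+\eta u\subseteq\operatorname{conv}S+\operatorname{int}C\subseteq\operatorname{int}\operatorname{conv}S.$$
Therefore
$$t<\varepsilon^*\iff-tu\in\operatorname{int}\operatorname{conv}S,\qquad t\le\varepsilon^*\iff-tu\in\operatorname{cl}\operatorname{conv}S.\tag{3.1}$$

The first lemma takes the place of transitivity.

**Lemma 3.1.** *Let $A,B\in\mathcal K(Y)$.*

(i) *If $-tu\in\operatorname{conv}S$, then $G(Q,Q)\ge t$ for some polytope $Q$.*

(ii) *$\varphi(0)\le G(A,A)\le\varepsilon^*$. If $\dim Y<\infty$, then $-G(A,A)u\in\operatorname{conv}S$.*

(iii) *There is $U\in\mathcal K(Y)$ with $\varepsilon_*\le\tau(A,B)\le G(U,U)\le\varepsilon^*$.*

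(iv) *If $S+S\subseteq S$, then $\varepsilon^*\le0$.*

*Proof.* (i) Write $0=\sum_{i=1}^m\lambda_iv_i$ as a convex combination of points $v_i\in S+tu$, and let $Q=m\operatorname{conv}\{v_1,\dots,v_m\}$. Each $q\in Q$ has the form $\sum\alpha_iv_i$ with $\alpha_i\ge0$ and $\sum\alpha_i=m$. Some $\alpha_j$ is at least $1$, and then
$$q-v_j=\sum_i(\alpha_i-\delta_{ij}+\lambda_i)v_i\in Q.$$
Thus $Q\subseteq Q+S+tu$.

(ii) The lower bound is clear. Let $t=G(A,A)$ and $M=S\cap(A-A-tu)$. Then $M$ is compact and $A\subseteq A+M+tu$. Starting from $a_0\in A$, choose $a_n\in A$ with $a_{n-1}-a_n-tu\in M$. Averaging gives
$$\frac{a_0-a_n}{n}-tu\in\operatorname{conv}M.$$
Hence $-tu\in\operatorname{cl}\operatorname{conv}M$, and $t\le\varepsilon^*$ by (3.1). If $\dim Y<\infty$, then $\operatorname{conv}M$ is closed.

(iii) Let $b\in B$ and $a\in A$ attain the outer minima in $G(A,B)$ and $G(B,A)$, respectively. Then $2\tau(A,B)\ge\varphi(b-a)+\varphi(a-b)\ge2\varepsilon_*$. Next, the translate
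$$B^A:=B+\tfrac12\big(G(B,A)-G(A,B)\big)u\quad\text{satisfies}\quad G(A,B^A)=G(B^A,A)=\tau(A,B).\tag{3.2}$$
So $U=A\cup B^A$ satisfies $U\subseteq U+S+\tau(A,B)u$.

(iv) Otherwise, (i) gives $Q\subseteq Q+S+tu$ with $t>0$. Iteration yields $G(Q,Q)\ge nt$ for all $n$, which is impossible. □

Both directions of comparison matter in Definition 2.1, so we introduce
$$\Phi_\varepsilon(A,B)=\min\{G(A,B)-\varepsilon,\ \varepsilon-G(B,A)\},\qquad \gamma_{\varepsilon,P}(x)=\sup_{y\in K}\Phi_\varepsilon(F(y),F(x)).$$
The function $\Phi$ is $1$-Lipschitz in $\varepsilon$ and, with respect to $\rho$, in each set. Moreover,
$$\Phi_\varepsilon(A+\alpha u,B+\beta u)=\Phi_\varepsilon(A,B)+\beta-\alpha,\qquad\Phi_\varepsilon(A,A)=-|G(A,A)-\varepsilon|.\tag{3.3}$$
If $\Phi_\varepsilon(F(y),F(x))>0$, then $y$ violates both implications of Definition 2.1 at $x$. If this number is negative, then $y$ violates neither.

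**Lemma 3.2.** *Let $(\varepsilon_n,P_n)$ be a perturbation of $(\varepsilon_0,P)$. Write $\gamma=\gamma_{\varepsilon_0,P}$, $E_n=E(\varepsilon_n,P_n)$ and $W_n=W(\varepsilon_n,P_n)$.*

(i) *$\operatorname{Ls}(E_n\cup W_n)\subseteq\{\gamma\le0\}$.*

(ii) *If the perturbation is tight, then $\{\gamma<0\}\subseteq\operatorname{Li}(E_n\cap W_n)$.*

(iii) *If $P$ is compact and $\{\gamma\le0\}=\operatorname{cl}\{\gamma<0\}$, then $P$ is stable at $\varepsilon_0$.*

*Proof.* (i) Let $x_n\in E_n\cup W_n$ tend to $x$ along a subsequence. Then $x\in K$. Given $y\in K$, choose $y_n\in K_n$ with $y_n\to y$, and pass to the limit in $\Phi_{\varepsilon_n}(F_n(y_n),F_n(x_n))\le0$.

(ii) Let $\gamma(x)<0$, and choose $x_n\in K_n$ with $x_n\to x$. Suppose that $x_n\notin E_n\cap W_n$ for infinitely many $n$. For these $n$, there is $y_n\in K_n$ with $\Phi_{\varepsilon_n}(F_n(y_n),F_n(x_n))\ge0$. A subsequence of $(y_n)$ converges to some $y\in K$. Then $\Phi_{\varepsilon_0}(F(y),F(x))\ge0$, a contradiction.

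(iii) By (i) and (ii), $E_n$ and $W_n$ converge to $\{\gamma\le0\}$ for every tight perturbation. The constant perturbation identifies this set with $\operatorname{cl}W(\varepsilon_0,P)$. □

**Lemma 3.3.** *Let $g(x)=\sup_{y\in K}G(F(y),F(x))$.*

(i) *If $\varepsilon\ge\varepsilon^*$, then $\gamma_{\varepsilon,P}=g-\varepsilon$ and $W(\varepsilon,P)=\{g\le\varepsilon\}$.*

(ii) *If $P$ is compact and $G(A,A)<\varepsilon$ for all $A\in\mathcal K(Y)$, then $\varepsilon\ge\varepsilon^*$ and $E(\varepsilon,P)=\{g<\varepsilon\}$.*

(iii) *If $\varepsilon\le\varepsilon_*$, then $\gamma_{\varepsilon,P}(x)=\varepsilon-\inf_{y\in K}G(F(x),F(y))$.*

*Proof.* The first entry in the minimum defining $\Phi_\varepsilon$ minus the second is $2(\tau-\varepsilon)$. Lemma 3.1(iii) therefore gives both formulas for $\gamma$. For $\varepsilon\ge\varepsilon^*$, it also shows that $G(A,B)>\varepsilon$ implies $G(B,A)<\varepsilon$. This proves the formula for $W$.

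In (ii), Lemma 3.1(i) gives $\varepsilon\ge\varepsilon^*$, and Lemma 3.1(iii) gives $\tau<\varepsilon$ everywhere. So $G(A,B)\ge\varepsilon$ implies $G(B,A)<\varepsilon$. Since the supremum defining $g$ is attained, the formula for $E$ follows. □

**Lemma 3.4.** *Let $P$ be compact, and suppose that $G(U,U)\le\varepsilon$ for every finite union $U$ of values of $F$. Then some $x\in K$ satisfies $G(F(y),F(x))\le\varepsilon$ for all $y\in K$.*

*Proof.* Let $U=F(y_1)\cup\dots\cup F(y_m)$. Some $b\in U$, say $b\in F(y_j)$, satisfies $\varphi(b-a)\le\varepsilon$ for all $a\in U$. Hence $G(F(y_i),F(y_j))\le\varepsilon$ for all $i$. Thus the closed sets $\{x\in K:G(F(y),F(x))\le\varepsilon\}$, $y\in K$, have the finite intersection property. □

In particular, both solution sets of a compact problem are nonempty when $\varepsilon>\varepsilon^*$. The next two lemmas prepare the study of convex problems.

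**Lemma 3.5.** *Let $P$ be compact, with $K$ convex and $F$ strictly natural quasi $C$-convex. Assume that $F(x)+S$ is convex for all $x\in K$. Then, for all $x,y\in K$ and $\theta\in[0,1]$, there is $z\in K$ with*
$$(1-\theta)F(x)+\theta F(y)+S\subseteq F(z)+S.$$

*Proof.* If $x=y$, take $z=x$. Otherwise, let $\Lambda(t)$ be the set of $\mu\in[0,1]$ such that
$$(1-\mu)F(x)+\mu F(y)+S\subseteq F((1-t)x+ty)+S.$$
We have $0\in\Lambda(0)$ and $1\in\Lambda(1)$. Each $\Lambda(t)$ is nonempty by Definition 2.3, and it is an interval because the right side is convex. The graph of $\Lambda$ is compact, because $v\in F(z)+S$ is the closed condition $G(F(z),\{v\})\ge0$.

Hence $\{t:\Lambda(t)\cap[0,\theta]\ne\emptyset\}$ and $\{t:\Lambda(t)\cap[\theta,1]\ne\emptyset\}$ are nonempty closed sets covering $[0,1]$. They have a common point $t$, and then $\theta\in\Lambda(t)$. □

**Lemma 3.6.** *Let $\dim Y<\infty$ and $T=S+\varepsilon_0u$. Assume that $0\notin T$, that $T$ is not convex, and that $T\not\subseteq C$. Then there are $\xi\ge0$, points $t_1,t_2\in\operatorname{int}T$, and points $s_1,s_2\in\partial T$ of differentiability of $\varphi$, such that the numbers $a_i=\varphi'(s_i)s_i$ and $b_i=\varphi'(s_i)t_i$ satisfy*
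$$b_1<\xi a_1,\qquad b_2<\xi a_2,\qquad a_2>0,\qquad\text{and either }\xi=0\text{ or }a_1\le0.$$

*Proof.* Let $\phi=\varphi-\varepsilon_0$, so that $T=\{\phi\ge0\}=\operatorname{cl}\operatorname{int}T$. By Rademacher's theorem, the set $D$ of points of differentiability of $\phi$ has full measure. For $v\in Y$, put $\bar v=v-\phi(v)u\in\partial T$. If $v\in D$, then $\bar v\in D$, $\phi'(\bar v)=\phi'(v)$ and $\phi'(v)u=1$.

Consider the set of pairs
$$\Pi=\{(\phi'(s)s,\ \phi'(s)t):s\in D\cap\partial T,\ t\in\operatorname{int}T\}.$$
Taking $t=s+\eta u$ shows that $(a,b)\in\Pi$ implies $(a,a+\eta)\in\Pi$ for all $\eta>0$. We make three observations.

*Some $(a,b)\in\Pi$ has $b<0$.* Otherwise, $\phi'(v)t\ge0$ for all $v\in D$ and $t\in T$. By Fubini's theorem, $\phi$ is nondecreasing along almost every line with direction $t$. By continuity this holds along every such line. Thus $T\subseteq C$, a contradiction.

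*Some pair has $b<a$.* Otherwise, $\phi'(v)(\bar z-\bar v)\ge0$ for $v\in D$ and $z\in Y$. This says that $\phi(z)\le\phi(v)+\phi'(v)(z-v)$. Since $D$ is dense and $\phi'$ is bounded, $\phi$ is concave. Thus $T$ is convex, a contradiction.

*Some pair has $a>0$.* Otherwise, $\phi'(v)v\le\phi(v)$ on $D$. For almost every $v$, the function $\theta\mapsto\phi(\theta v)/\theta$ is then nonincreasing on $(0,\infty)$. So $\phi(\theta v)\ge\theta\phi(v)$ for $0<\theta\le1$, and $\phi(0)\ge0$, a contradiction.

We now distinguish three cases.

*Case 1: some pair has $b<0<a$.* Use this pair for both indices, with $\xi=0$.

*Case 2: some pair $(a_1,b_1)$ has $b_1<a_1\le0$.* Choose $\xi>1$ with $b_1<\xi a_1$. Take $(a_2,a_2+\eta)$ as the second pair, with $a_2>0$ and $\eta$ small.

*Case 3: neither case occurs.* A pair with $b<a$ then has $a>0$; call it $(a_2,b_2)$. A pair with $b<0$ has a negative first entry $a_1$. Choose $\xi\in(0,1)$ with $b_2<\xi a_2$, and take $(a_1,a_1+\eta)$ as the first pair, with $\eta$ small. □

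For a compact set $K$, let $\mathcal C(K)$ be the space of $d_H$-continuous mappings $K\to\mathcal K(Y)$ with the uniform metric. When $\varepsilon_0$ is fixed, we write $\gamma_F$ for $\gamma_{\varepsilon_0,(K,F)}$.

**Lemma 3.7.** *Let $F\in\mathcal C(K)$, $\gamma_F(x_0)\le0$ and $A=F(x_0)$. Assume that $A$ is a $d_H$-limit of compact sets $A'$ with $G(A',A')\ne\varepsilon_0$. Then $F$ is a limit of mappings $\tilde F\in\mathcal C(K)$ with $\gamma_{\tilde F}(x_0)<0$. The assumption on $A$ always holds if $\varepsilon_0\ne\varphi(0)$.*

*Proof.* Let $\delta>0$, and take such a set $A'$ with $d_H(A',A)\le\delta$. Let $\chi\colon\mathbb R_+\to[0,1]$ be continuous, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. Define
$$F_1(x)=\{v+\chi(\|v-a\|)(a-2L\delta u-v):v\in F(x),\ a\in A'\}.$$
Then $F_1\in\mathcal C(K)$, and its distance from $F$ is at most $\delta'=2\delta(1+L\|u\|)$.

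Put $A''=A'-2L\delta u$. By (2.1), $\|v-a\|\le2\delta$ implies $v\in a-2L\delta u+C$. Since $d_H(A,A')\le\delta$, it follows that $A''\subseteq F_1(x_0)\subseteq A''+C$. Hence
$$G(F_1(x_0),F_1(x_0))=G(A',A')\ne\varepsilon_0.$$
By (3.3), there is $s>0$ such that $\Phi_{\varepsilon_0}(F_1(y),F_1(x_0))<0$ when $\|y-x_0\|\le s$. For all other $y\in K$, this quantity is at most $2L\delta'$. By (3.3) and compactness, the mapping
$$\tilde F(x)=F_1(x)-3L\delta'\max\{0,1-\|x-x_0\|/s\}\,u$$
satisfies $\gamma_{\tilde F}(x_0)<0$. It tends to $F$ as $\delta\to0$.

For the last assertion, we may suppose that $G(A,A)=\varepsilon_0$, so that $\varepsilon_0>\varphi(0)$. Let $b$ attain the outer minimum in $G(A,A)$. Then $A'=A\cup\{b-\delta u\}$ satisfies $G(A',A')\le\max\{\varepsilon_0-\delta,\varphi(0)\}<\varepsilon_0$. □

## 4. Painlevé–Kuratowski convergence without transitivity

We begin with the exact range of the two one-sided results.

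**Theorem 4.1.** *Fix $\varepsilon_0\in\mathbb R$.*

(i) *The inclusion $\operatorname{Ls}W(\varepsilon_n,P_n)\subseteq W(\varepsilon_0,P)$ holds for all problems and all perturbations if and only if $\varepsilon_0\ge\varepsilon^*$, that is, $-\varepsilon_0u\notin\operatorname{int}\operatorname{conv}S$.*

(ii) *The inclusion $E(\varepsilon_0,P)\subseteq\operatorname{Li}E(\varepsilon_n,P_n)$ holds for all compact problems and all tight perturbations if and only if no $A\in\mathcal K(Y)$ satisfies $A\le_S^{\varepsilon_0}A$. This condition holds for $\varepsilon_0>\varepsilon^*$ and fails for $\varepsilon_0<\varepsilon^*$. If $\dim Y<\infty$, it is equivalent to $-\varepsilon_0u\notin\operatorname{conv}S$.*

*Both conditions remain necessary when $X=\mathbb R^2$ and only the feasible set is perturbed.*

*Proof.* Sufficiency follows from Lemmas 3.2 and 3.3. The descriptions of the condition in (ii) follow from Lemma 3.1(i) and (ii).

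For necessity, suppose that $t=G(A,A)-\varepsilon_0\ge0$. On $\mathbb R^2$, put $F(x)=A+x_1u$. Then
$$G(F(0),F(x))=\varepsilon_0+t+x_1,\qquad G(F(x),F(0))=\varepsilon_0+t-x_1.$$
Let $q=(t,1)$, $q_n^\pm=(t\pm1/n,1)$, $P=(\{0,q\},F)$ and $P_n^\pm=(\{0,q_n^\pm\},F)$. We have $q\in E(\varepsilon_0,P)$ but $q_n^+\notin E(\varepsilon_0,P_n^+)$. So the inclusion in (ii) fails.

If $\varepsilon_0<\varepsilon^*$, Lemma 3.1(i) allows us to take $t>0$. Then $q_n^-\in W(\varepsilon_0,P_n^-)$ but $q\notin W(\varepsilon_0,P)$. So the inclusion in (i) fails. □

Next, we obtain full convergence for convex problems under two classes of ordering sets.

**Theorem 4.2.** *Let $\varepsilon_0>\varepsilon^*$. Let $P$ be compact, with $K$ convex and $F$ strictly natural quasi $C$-convex. Suppose that one of the following holds:*

(a) *$S+\varepsilon_0u\subseteq S^\infty$;*

(b) *$S$ is convex, and $F(x)+S$ is convex for all $x\in K$.*

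*Then, for every tight perturbation, both $E(\varepsilon_n,P_n)$ and $W(\varepsilon_n,P_n)$ converge to $W(\varepsilon_0,P)$.*

*Proof.* Put $T=S+\varepsilon_0u$. By Lemmas 3.2(iii) and 3.3(i), it suffices to show that every $x$ with $g(x)=\varepsilon_0$ lies in $\operatorname{cl}\{g<\varepsilon_0\}$.

Choose $p\in K$ with $F(x)\subseteq F(p)+T$. Lemma 3.1(ii) gives $p\ne x$. Let $x_t=(1-t)x+tp$ with $0<t<1$. We claim that $g(x_t)<\varepsilon_0$.

Otherwise, $F(x_t)\subseteq F(w)+T$ for some $w\in K$. For some $\mu\in[0,1]$ we then have
$$(1-\mu)F(x)+\mu F(p)\subseteq F(x_t)+\operatorname{int}C\subseteq F(w)+\operatorname{int}T.$$
Each $q\in F(x)$ can be written as $q=v+s$ with $v\in F(p)$ and $s\in T$. Since $q=(1-\mu)q+\mu v+\mu s$, we obtain
$$F(x)\subseteq F(w)+\operatorname{int}T+\mu T.\tag{4.1}$$

In case (a), $\operatorname{int}T+\mu T\subseteq\operatorname{int}T$. So (4.1) gives $g(x)>\varepsilon_0$, a contradiction.

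In case (b), $\operatorname{int}T+\mu T\subseteq\theta^{-1}\operatorname{int}T$, where $\theta=1/(1+\mu)$. Thus, for each $q\in F(x)$, there is $a\in F(w)$ with $\theta(q-a)\in\operatorname{int}T$. Since $q=(1-\theta)q+\theta a+\theta(q-a)$, we get
$$F(x)\subseteq M+\operatorname{int}T,\qquad M=(1-\theta)F(x)+\theta F(w).$$
Lemma 3.5 provides $z\in K$ with $M+S\subseteq F(z)+S$. Hence $G(F(z),F(x))\ge G(M,F(x))>\varepsilon_0$, again a contradiction.

This proves the claim. Letting $t\to0$ completes the proof. □

*Remark 4.3.* By Lemma 3.1(iv), Theorem 4.1 contains Theorems 4.4 and 4.7 of [14], and Theorem 4.2(a) contains Theorem 4.9 of [14]. Here we read those theorems with the hypotheses used in their proofs: continuity at the points of $K$ and, for the last two, uniform boundedness of $K_n$. Besides the weaker conditions on $S$, there are three gains:

(i) the objective is perturbed, and $X$ may be infinite-dimensional;

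(ii) $(\varepsilon_n)$ need not be monotone, $K_n$ need not be closed, and $F_n$ need not be continuous;

(iii) upper convergence needs no convexity of the values.

The two conditions on $S$ in Theorem 4.2 pass to the powers $S^k\subseteq Y^k$, with direction $(u,\dots,u)$. Such a power applies the same preference in each of $k$ scenarios. It has recession cone $C^k$, scalarization $\min_l\varphi(v_l)$, and the same threshold $\varepsilon^*$ as $S$. The next theorem shows that no other ordering set works for all $k$.

**Theorem 4.4.** *Let $\varepsilon_0>\varepsilon^*$. Suppose that $S$ is not convex and $S+\varepsilon_0u\not\subseteq S^\infty$. Then there exist integers $k,N$, a simplex $K\subseteq\mathbb R^N$, a single-valued quadratic and strictly natural quasi $C^k$-convex mapping $F\colon K\to Y^k$, polytopes $K_n\subseteq K$ with $K_n\xrightarrow{PK}K$, and $\varepsilon_n\searrow\varepsilon_0$, such that, for the ordering set $S^k$,*
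$$W(\varepsilon_0,(K,F))\not\subseteq\operatorname{Ls}W(\varepsilon_n,(K_n,F)).$$

*Proof.* Put $T=S+\varepsilon_0u$ and $\phi=\varphi-\varepsilon_0$. Then $0\notin T$. Finitely many points witness that $T$ is not convex and that $T\not\subseteq T^\infty$. Passing to the span of these points and $u$, we may assume that $\dim Y<\infty$.

Take the data of Lemma 3.6. Choose $N\ge2$, $\kappa\in(0,a_2)$ and $c>0$ such that
$$\xi a_i-b_i-\kappa(1+\xi)-|a_i-b_i|/N\ge2c,\qquad i=1,2.\tag{4.2}$$
On $\mathbb R^N$, with unit vectors $e_j$, define
$$\sigma(x)=\sum_jx_j,\qquad\omega(x)=\sum_jx_j(1-x_j),\qquad\Delta_r=\{x\in\mathbb R^N_+:\sigma(x)\le1+r\xi\}.$$
We shall construct a finite family $\mathcal F$ of mappings of the form
$$f(x)=\sum_jx_jv_j+\kappa_f\,\omega(x)u,\qquad\kappa_f>0,\tag{4.3}$$
and put $F=(-f)_{f\in\mathcal F}$ and $k=|\mathcal F|$. Since $\omega$ is strictly concave, $F$ satisfies Definition 2.3 with $\mu=t$. For the ordering set $S^k$,
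$$G(F(y),F(x))-\varepsilon_0=\min_{f\in\mathcal F}\phi(f(y)-f(x)).\tag{4.4}$$

*Step 1: points near the $e_j$ do not strictly dominate $0$.* For $i=1,2$ and $j=1,\dots,N$, include in $\mathcal F$ the mapping
$$f_{ij}(x)=x_js_i+(\sigma(x)-x_j)t_i+\kappa\omega(x)u.$$
Let $x\in\Delta_1$ be near $e_j$. Put $\zeta=x_j-1$ and $\beta=\sigma(x)-x_j\ge0$. Differentiability at $s_i$ and (4.2) give
$$\begin{aligned}\phi(f_{ij}(x))&=\zeta(a_i-\kappa)+\beta(b_i+\kappa)+o(|\zeta|+\beta)\\&\le(\zeta+\xi\beta)(a_i-\kappa)-2c\beta+o(|\zeta|+\beta).\end{aligned}$$
If $\zeta+\xi\beta\le0$, take $i=2$. Otherwise $\xi>0$, because $\xi=0$ forces $\zeta\le0$ on $\Delta_1$. Then $a_1\le0$, and we take $i=1$. In both cases the linear part is at most $-c'(|\zeta|+\beta)$ for a fixed $c'>0$. Hence $e_j$ has an open neighbourhood $V_j$ such that $\min_i\phi(f_{ij})\le0$ on $V_j\cap\Delta_1$.

*Step 2: no other point strictly dominates $0$.* Let $z\in\Delta_0\setminus\bigcup_jV_j$. We claim that there are $v_1,\dots,v_N\in\operatorname{int}T$ with $\sum z_jv_j\notin T$. Suppose not. Since $T=\operatorname{cl}\operatorname{int}T$, we then have $\sum z_jT\subseteq T$.

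If $\sigma(z)<1$, then $\sigma(z)^nT\subseteq T$ for all $n$, so $0\in T$. If $\sigma(z)=1$, then some $z_j$ lies in $(0,1)$, and $z_jT+(1-z_j)T\subseteq T$. The closed set $T$ is then convex. Both conclusions are false, which proves the claim.

For these $v_j$ and small $\kappa_f>0$, the mapping (4.3) satisfies $\phi(f)<0$ near $z$. Finitely many such open neighbourhoods, together with the $V_j$, cover $\Delta_0$. They also cover $\Delta_r$ for some $r\in(0,1]$. Add the corresponding mappings to $\mathcal F$, and put $K=\Delta_r$. By (4.4), $G(F(y),F(0))\le\varepsilon_0$ for all $y\in K$. Thus $0\in W(\varepsilon_0,(K,F))$.

*Step 3: all other points near $0$ are strictly dominated.* Let $x\in K$ with $0<\sigma=\sigma(x)\le r$. Choose $j$ with $x_j\le\sigma/N$, and put $y=(1+\xi\sigma)e_j\in K$. Then
$$f_{ij}(y)-f_{ij}(x)=s_i+(\xi\sigma-x_j)s_i-(\sigma-x_j)t_i-\kappa(1+\xi)\sigma u+O(\sigma^2).$$
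By (4.2), for $i=1,2$,
$$\phi(f_{ij}(y)-f_{ij}(x))=\sigma\big(\xi a_i-b_i-\kappa(1+\xi)\big)-x_j(a_i-b_i)+o(\sigma)\ge2c\sigma+o(\sigma).$$
For every other $f\in\mathcal F$, we have $f(y)-f(x)=f(e_j)+O(\sigma)$ and $f(e_j)\in\operatorname{int}T$. So there is $\sigma_0>0$ such that
$$G(F(y),F(x))\ge\varepsilon_0+c\,\sigma(x)\quad\text{whenever }0<\sigma(x)\le\sigma_0.$$

Take $K_n=\{x\in K:\sigma(x)\ge1/n\}$ and $\varepsilon_n=\varepsilon_0+c/(2n)$. The points $y$ above belong to $K_n$. By Lemma 3.3(i), $W(\varepsilon_n,(K_n,F))$ contains no point with $\sigma(x)\le\sigma_0$. Hence $0$ is not in its upper limit. □

Theorems 4.2 and 4.4 together give the following characterization.

**Corollary 4.5.** *For $\varepsilon_0>\varepsilon^*$, the following are equivalent:*

(i) *for every $k\ge1$, every compact problem ordered by $S^k$, with convex feasible set and a convex-valued, strictly natural quasi $C^k$-convex objective, is stable at $\varepsilon_0$;*

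(ii) *$S$ is convex or $S+\varepsilon_0u\subseteq S^\infty$.*

*Remark 4.6.* After Remark 4.10 of [14], it is suggested by means of an example that Theorem 4.9 there remains true when $S$ is not a cone. This is false in general. Let $S+S\subseteq S$ and $0\in\partial S$, and suppose that $S$ is not a convex cone. Then $S$ is not convex. Also $S\not\subseteq C$, since $C\subseteq S$. So Theorem 4.4 applies for all small $\varepsilon_0>0$. The resulting ordering set $S^k$ is again closed under addition and has $0$ on its boundary.

We now drop all convexity assumptions.

**Theorem 4.7.** *For a nonempty open interval $I\subseteq\mathbb R$, the following are equivalent:*

(i) *$I\cap(\varepsilon_*,\varepsilon^*)=\emptyset$;*

(ii) *every compact problem is stable at all but countably many $\varepsilon\in I$;*

(iii) *every compact problem is stable at a dense set of $\varepsilon\in I$.*

*Proof.* (i)⇒(ii). If $P$ is not stable at $\varepsilon$, then $0$ is a local minimum value of the continuous function $\gamma_{\varepsilon,P}$, by Lemma 3.2(iii). By Lemma 3.3, $\varepsilon$ is then a local minimum value of $g$ or a local maximum value of $x\mapsto\min_yG(F(x),F(y))$. Each such value is the infimum or supremum of the function over a member of a countable base of $K$. So there are only countably many.

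(ii)⇒(iii) is clear.

(iii)⇒(i). Suppose that $\alpha<\beta$ lie in $I\cap(\varepsilon_*,\varepsilon^*)$. Choose $v$ with $\tau(\{0\},\{v\})<\alpha$. By Lemma 3.1(i), choose a polytope $Q$ with $\tau(Q,Q)\ge\beta$. Consider the continuous functions
$$t\mapsto\tau(\{0\},(1-t)v+tQ),\qquad t\mapsto\tau(Q,tQ),\qquad t\in[0,1].$$
The first ends at the value where the second begins, so their ranges cover $[\alpha,\beta]$. We thus obtain a compact set $A$ and a $d_H$-continuous path $B_t$ such that the range of $\tau(A,B_t)$ contains a nondegenerate interval $J\subseteq I$.

With the notation of (3.2), define
$$F(t)=(B_t)^A\ \text{ for }t\in[0,1],\qquad F(x)=A+(x+1)u\ \text{ for }x\in[-\tfrac32,-\tfrac12].$$
Let $K=\{-1\}\cup[0,1]$ and $K_n=\{x_n\}\cup[0,1]$, where $x_n=-1+(-1)^n/(2n)$. By (3.2) and (3.3),
$$\Phi_\varepsilon(F(t),F(x_n))=\frac{(-1)^n}{2n}-|\tau(A,B_t)-\varepsilon|.$$
Fix $\varepsilon\in J$. For odd $n$, the point $x_n$ belongs to both solution sets of $(K_n,F)$. For even $n$, it belongs to neither. So neither sequence of solution sets converges for any $\varepsilon\in J$, contrary to (iii). □

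**Example 4.8.** In each case, let $u=(1,\dots,1)$.

(i) Let $S_1\subseteq\mathbb R^3$ consist of the vectors with at least two nonnegative coordinates. Then $\varphi$ is the median, which is an odd function, so $\varepsilon_*=0$. Since $S_1$ contains the coordinate axes, $\varepsilon^*=+\infty$. For the majority rule, both inclusions of Theorem 4.1 can therefore fail at every tolerance.

(ii) Let $S_2=\{v\in S_1:v_1+v_2+v_3\ge0\}$. It contains $(2,0,-1)$ and $(2,-1,0)$ but not their sum, so [14] does not apply. Here $\varepsilon^*=0$. Both inclusions of Theorem 4.1 hold for every $\varepsilon_0>0$, and every compact problem is stable at all but countably many positive tolerances.

(iii) Let $S_3=\{v\in\mathbb R^2:v_1\ge-1,\ v_2\ge-1,\ v_1+v_2\ge0\}$. This convex set is not closed under addition, and $\varepsilon^*=0$. Theorem 4.2(b) applies to it at every positive tolerance.

Although stability can fail on intervals of tolerances, the failure is exceptional with respect to the objective. Note that $\varepsilon_0=\varphi(0)$ means $-\varepsilon_0u\in\partial S$. If $0\in\partial S$, this is the case of exact solutions.

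**Theorem 4.9.** *Let $Y$ be a Banach space, $K\subseteq X$ nonempty and compact, and $\varepsilon_0\in\mathbb R$. There is a dense $G_\delta$ subset of $\mathcal C(K)$ whose members $F$ have the following property.*

(i) *If $\varepsilon_0\ne\varphi(0)$, then $(K,F)$ is stable at $\varepsilon_0$.*

(ii) *If $\varepsilon_0=\varphi(0)$, then $W(\varepsilon_n,P_n)\xrightarrow{PK}\operatorname{cl}W(\varepsilon_0,(K,F))$ for every tight perturbation such that $\varepsilon_n\ge\varepsilon_0$, each $P_n$ is compact, and Definition 2.2(ii) holds with $d_H$ in place of $\rho$.*

*Proof.* The space $\mathcal C(K)$ is complete. For $z$ in a countable dense subset of $K$ and $l\in\mathbb N$, define the continuous function
$$m_{z,l}(F)=\min\{\gamma_F(x):x\in K,\ \|x-z\|\le1/l\}.$$

(i) By Lemma 3.7, each open set $\{m_{z,l}\ne0\}$ is dense. Let $F$ lie in all of them, and let $\gamma_F(x)\le0$. Then $m_{z,l}(F)<0$ whenever $\|x-z\|\le1/l$. Hence $x\in\operatorname{cl}\{\gamma_F<0\}$, and Lemma 3.2(iii) applies.

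(ii) Given a compact problem $P'=(K',F')$ and $\eta>0$, call $x'\in K'$ and $x\in K$ *partners* if $\|x'-x\|<\eta$ and $d_H(F'(x'),F(x))<\eta$. Say that $P'$ is *$\eta$-close* to $F$ if every point of $K'$ and of $K$ has a partner.

Let $\mathcal R_{z,l}$ be the set of $F$ for which there is $\eta>0$ with the following property. Whenever $P'$ is $\eta$-close to $F$ and $\varepsilon\in[\varepsilon_0,\varepsilon_0+\eta]$, the set $W(\varepsilon,P')$ has a point within $2/l$ of $z$. By the triangle inequality, $\mathcal R_{z,l}$ is open.

We claim that $\{m_{z,l}>0\}\cup\mathcal R_{z,l}$ is dense. Let $\gamma_F(x_0)\le0$ with $\|x_0-z\|\le1/l$, and put $A=F(x_0)$.

*Case 1: Lemma 3.7 applies.* It gives $\tilde F$ arbitrarily near $F$ with $\gamma_{\tilde F}(x_0)<0$. If $P'$ is $\eta$-close to $\tilde F$ and $|\varepsilon-\varepsilon_0|\le\eta$, a partner $x'$ of $x_0$ satisfies
$$\gamma_{\varepsilon,P'}(x')\le\gamma_{\tilde F}(x_0)+(2L+1)\eta.$$
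This is negative for small $\eta$, so $\tilde F\in\mathcal R_{z,l}$.

*Case 2: there is $r>0$ such that $G(U,U)=\varepsilon_0$ whenever $d_H(U,A)<r$.* Choose an arbitrarily small $\delta>0$, and then $\eta_0>0$, with
$$\delta\|u\|+2\eta_0<r,\qquad(6L+1)\eta_0<\delta.$$
Choose $s\in(0,1/(3l))$ such that $d_H(F(x),A)<\eta_0$ for $x\in K$ with $\|x-x_0\|\le3s$. Put
$$\psi(x)=\delta\max\{0,1-\|x-x_0\|/s\},\qquad\tilde F=F-\psi u,\qquad\eta=\min\{\eta_0,s\}.$$
Let $P'$ be $\eta$-close to $\tilde F$, and let $\varepsilon\in[\varepsilon_0,\varepsilon_0+\eta]$. Denote by $\hat x$ a partner of $x\in K'$. On the compact set $M=\{x\in K':\|x-x_0\|\le2s\}$ we have
$$d_H(F'(x),A-\psi(\hat x)u)<2\eta_0.$$
Hence every finite union of values of $F'$ on $M$ is at distance less than $r$ from $A$. The set $M$ contains a partner $x'$ of $x_0$. Lemma 3.4 gives $x^*\in M$ with
$$G(F'(y),F'(x^*))\le\varepsilon_0\le\varepsilon,\qquad\forall\,y\in M.\tag{4.5}$$
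Put $h=\psi(\widehat{x^*})$. Taking $y=x'$ in (4.5), we get
$$\varepsilon_0\ge G(A-\delta u,A-hu)-3L\eta_0=\varepsilon_0+\delta-h-3L\eta_0.$$
Thus $h\ge\delta-3L\eta_0$. For $y\in K'\setminus M$ we have $\psi(\hat y)=0$, and so
$$\Phi_\varepsilon(F'(y),F'(x^*))\le\Phi_{\varepsilon_0}(F(\hat y),A)-h+(3L+1)\eta_0\le-\delta+(6L+1)\eta_0<0.$$
Together with (4.5), this gives $x^*\in W(\varepsilon,P')$. Hence $\tilde F\in\mathcal R_{z,l}$, and the claim follows.

Now let $F$ belong to all the sets $\{m_{z,l}>0\}\cup\mathcal R_{z,l}$, and take a perturbation as in (ii). For each $\eta>0$, $P_n$ is $\eta$-close to $F$ for large $n$. Indeed, a sequence of points without partners would have a convergent subsequence, by tightness or by compactness of $K$. This would contradict $K_n\xrightarrow{PK}K$, the continuity of $F$ and the $d_H$-convergence of the values.

Let $\gamma_F(x)\le0$. For each $l$, choose $z$ with $\|x-z\|\le1/l$. Then $F\in\mathcal R_{z,l}$, so $W(\varepsilon_n,P_n)$ has a point within $3/l$ of $x$ for large $n$. With Lemma 3.2(i), this shows that $W(\varepsilon_n,P_n)\xrightarrow{PK}\{\gamma_F\le0\}$. The constant perturbation identifies the limit. □

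The last example shows that part (ii) does not extend to minimal solutions.

**Example 4.10.** Take $S=S_2$, $X=Y=\mathbb R^3$, $K=\{0\}$ and $\varepsilon_0=0=\varphi(0)$. Let $A$ be a compact set on which $\ell(v)=v_1+v_2+v_3$ has a unique minimizer. Such sets are residual in $\mathcal K(Y)$, because those whose set of minimizers has diameter less than $1/l$ form an open dense family.

Let $F(x)=A+x$ and
$$K_n=\tfrac1n\{(0,0,0),\ (1,1,-2),\ (2,-1,-1)\}.$$
The three cyclic differences of these points lie in $S_2\cap\ker\ell$, and their negatives do not lie in $S_2$. So each value is $\le_S^0$ the next one. The reverse relation fails, as one sees by testing it at the minimizer of $\ell$. Thus $E(0,(K_n,F))=\emptyset$ for all $n$, while $E(0,(K,F))=\{0\}$.

## 5. Conclusions

For compact-valued problems and closed ordering sets with a solid recession cone, transitivity is not needed for Painlevé–Kuratowski stability. The one-sided convergence theorems are governed by the position of $-\varepsilon_0u$ relative to $\operatorname{conv}S$. Above the threshold $\varepsilon^*$, every compact problem is stable at all but countably many tolerances. At a given $\varepsilon_0>\varepsilon^*$, the convex problems of Corollary 4.5 are stable for all Cartesian powers of $S$ exactly when $S$ is convex or $S+\varepsilon_0u\subseteq S^\infty$.

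The necessity in this last statement uses the powers $S^k$. We have not characterized the ordering sets for which stability of convex problems holds with $k=1$ alone.
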